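# The number of reference trees needed for a two-body Gibbs measure at high temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many spanning-tree models must be mixed, with positive weights, to approximate the Gibbs measure of a finite-spin two-body Hamiltonian. The interaction graph has $N$ vertices and bounded degree $\Delta$, the interactions are bounded by one, and the error is the relative entropy of the mixture with respect to the Gibbs measure. For small inverse temperature $\beta$ and large $N$ we determine the optimal error, to leading order $\beta^2N$, for every number of trees. It is the value of a convex program on the spanning tree polytope. At fixed small $\beta$, a mixture of $e^{O(\beta^2N)}$ trees has vanishing error, whereas on a single reference tree it takes $e^{\Omega(\beta N)}$ terms to halve an error of order $\beta^2N$. Finally, we consider symmetric interactions, such as uniform zero-field Ising and Potts couplings, at fixed $\beta\le1/(4\sqrt\Delta)$. If the graph has many independent cycles but every subgraph has $o(1)$ of them per edge, the number of trees needed is $(\mathcal Z/\mathcal Z_T)^{1+o(1)}$, where $\mathcal Z_T$ is the partition function of a spanning tree.

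## I. Introduction

Since the work of Bethe [1], models on trees have served as solvable substitutes for models on general graphs. On a tree, belief propagation gives the partition function and all one-site marginals in linear time [2], while on graphs with cycles these tasks are hard in general. It is therefore natural to build a loopy model out of tree models. Caravelli [3] does so by expanding the Boltzmann weight over the forests of the interaction graph. Because the forests are too numerous, he collects those contained in one *reference tree*, chosen by a maximum spanning tree rule, and treats the others as corrections.

This leaves open the range between one tree and all of them. How many trees are needed, and how does the error fall as trees are added? We study this question for positive mixtures, allowing each tree to carry arbitrary couplings and fields.

Two general bounds are known. Cutset conditioning [2] fixes enough spins to break every cycle, and gives an exact mixture with one term for each assignment. In the other direction, Jaakkola and Jordan [4] observed that mixing $M$ trial measures improves the variational free energy by at most $\log M$. On a lattice, these bounds place $\log M$ between order $\beta^2N$ and order $N$.

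Related work addresses different questions. The decompositions of Eldan [5] and Austin [6] use nearly independent components and are aimed at mean-field systems. Trees and their mixtures have been studied as models to be learned from data [7–9]. Tree-reweighted bounds [10], whose accuracy was quantified by Cosson and Shah [11], average Hamiltonians instead of measures. We know of no earlier determination of the number of trees.

Several of our tools are borrowed. Sampling the components of a mixture at random is Wyner's soft covering argument [12], which we use in Hayashi's form [13]. Dividing a coupling by the probability of its edge comes from [10], and summing tree models by a determinant from [14,15]. The process of Sec. IV C is a measure decomposition by a martingale in the spirit of [5], with weights analogous to those of priority sampling [16].

Sec. II states and interprets the results. Sec. III treats weak coupling on arbitrary graphs, and Sec. IV treats graphs with long cycles at fixed temperature. Examples and conclusions are in Secs. V and VI.

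## II. Main Results

Let $\mathcal G=(V,E)$ be a connected simple graph with $N$ vertices and degrees at most $\Delta$, where $\Delta\ge2$. Spins take $q$ values, and $\mu=\bigotimes_v\mu_v$ is a positive product probability measure. We write $Q(F)$ for the mean of $F$ under $Q$, $D$ for relative entropy, and $\|\cdot\|$ for the $\ell^1$ norm. The Gibbs measure is

$$P=\mathcal Z^{-1}e^{\beta\sum_{e\in E}H_e}\mu,\qquad |H_e|\le1, \tag{1}$$

where $H_e$ depends on the two spins of $e$. We take $H_e$ to be *centered*: averaging either spin over $\mu$ gives zero.

Centering is no restriction. Given any two-body model, let $\mu$ minimize $D(\cdot\|P)$ among product measures. The stationarity equations say exactly that $P$ has the form (1) with the doubly centered interactions. Centering increases the supremum norm by at most a factor four, which can be absorbed into $\beta$.

**Definition 1.** A *tree measure* is a law of the spins that is Markov on some spanning tree $T$ of $\mathcal G$. This includes every normalized product of nonnegative one- and two-body factors on a forest. We set

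$$D_M=\inf D\Big(\sum_{i=1}^Mw_iQ_i\,\Big\|\,P\Big), \tag{2}$$

over probability vectors $w$ and tree measures $Q_i$. We write $D_M^T$ when all the $Q_i$ must use the same tree $T$.

Since $\log\mathcal Z-D(Q\|P)=\beta\sum_eQ(H_e)-D(Q\|\mu)$, the number $D_M$ is also the error of the best variational lower bound on $\log\mathcal Z$ built from $M$ trees.

Let $\Pi\subset[0,1]^E$ be the convex hull of the indicator vectors of spanning trees. Put $s_e=\frac12\beta^2\mu(H_e^2)$, and for $R\ge0$ define

$$\mathcal E(R)=\sup_{0<\lambda\le1}\Big\{\min_{\pi\in\Pi}\sum_es_e\frac{\lambda(1-\pi_e)}{\lambda+(1-\lambda)\pi_e}-\lambda R\Big\}. \tag{3}$$

The *first result* gives the whole trade-off at weak coupling.

**Theorem 1.** There are $\beta_0,C>0$, depending only on $\Delta$, such that for $\beta\le\beta_0$ and every $M\ge1$,

$$|D_M-\mathcal E(\log M)|\le C\big(\beta^{9/4}N+\sqrt N\big). \tag{4}$$

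At one end of the curve, $\mathcal E(0)=\min_T\sum_{e\notin T}s_e$. This is the maximum spanning tree rule of [3], with mean squares in place of suprema. At the other end, $\mathcal E(R)$ vanishes exactly when

$$R\ge R^*=\inf_{\pi\in\Pi,\ \pi>0}\ \sum_es_e\Big(\frac1{\pi_e}-1\Big). \tag{5}$$

Eqn. (5) has a simple meaning. An edge that occurs in a fraction $\pi_e$ of the trees must be strengthened by $1/\pi_e$ to have the right mean effect. The spins then reveal information $s_e(1/\pi_e-1)$ about which tree was used, and the total information cannot exceed $\log M$.

The *second result* shows that changing the tree is essential, and that the order $\beta^2N$ suffices even for vanishing error.

**Theorem 2.** (a) With $\beta_0,C$ depending only on $\Delta$, for $\beta\le\beta_0$, every spanning tree $T$ and every $M$,

$$D_M^T\ge\sum_{e\notin T}s_e-2\Delta\beta\log M-C\beta^3N. \tag{6}$$

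(b) There are $\beta_1,C'>0$, depending only on $\Delta$ and $q$, such that for $\beta\le\beta_1$ and $M\ge4e^{C'\beta^2N}$,

$$D_M\le4e^{C'\beta^2N}/M. \tag{7}$$

Part (a) applies in particular to cutset conditioning and to all mixtures of product measures.

The *third result* is sharp at a fixed temperature. Let $c(A)$ be the number of independent cycles of an edge set $A$, and put $c=c(E)=|E|-N+1$.

**Definition 2.** The graph is *$\varepsilon$-sparse* if $c(A)\le\varepsilon|A|$ for all $A\subseteq E$. The interaction is *symmetric* if $\mu$ is uniform and every row and column of every matrix $H_e$ is a permutation of one nonzero vector $h$. In that case we set $\kappa=\log\big(q^{-1}\sum_je^{\beta h_j}\big)$.

Any graph becomes $\varepsilon$-sparse when its edges are replaced by paths of length at least $1/\varepsilon$. Graphs of girth much larger than $\log N$ are $o(1)$-sparse [11, Lemma 5]. The Ising model $H_{uv}=\pm\sigma_u\sigma_v$, with arbitrary signs, is symmetric and has $\kappa=\log\cosh\beta$.

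**Theorem 3.** There are $\varepsilon_0,C>0$, depending only on $\Delta$ and $q$, such that the following holds. If the interaction is symmetric, $\beta\le1/(4\sqrt\Delta)$, and $\mathcal G$ is $\varepsilon$-sparse with $0<\varepsilon\le\varepsilon_0$, then for every $M$,

$$(\kappa-C\varepsilon^{1/3})c-\log M\ \le\ D_M\ \le\ \frac1{\sqrt\varepsilon}\log\Big[1+\Big(\frac{e^{(\kappa+C\sqrt\varepsilon)c}}M\Big)^{\sqrt\varepsilon}\Big]. \tag{8}$$

Now fix $\Delta,q,h,\beta$, and let $\varepsilon\to0$ and $c\to\infty$. We may enlarge $\varepsilon$ so that $\varepsilon\ge1/c$. Eqn. (8) then gives

$$D_M=(\kappa c-\log M)_++o(c), \tag{9}$$

and also $D_M\to0$ whenever $\liminf c^{-1}\log M>\kappa$. Lemma 3 below shows that $\kappa c=\log(\mathcal Z/\mathcal Z_T)+o(c)$, where $\mathcal Z_T=\mu(e^{\beta\sum_{e\in T}H_e})$. Thus the number of trees needed is, on the exponential scale, the factor by which a single tree underestimates the partition function.

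## III. Mixtures of trees at weak coupling

In Secs. III A–D, constants depend only on $\Delta$, and $\beta$ and $\eta$ are small in terms of $\Delta$.

### A. Entropy bounds

We use Pinsker's inequality $\|Q-\nu\|^2\le2D(Q\|\nu)$ and the variational inequality

$$D(Q\|\nu)\ge Q(F)-\log\nu(e^F). \tag{10}$$

For a mixture $\bar Q=\sum_{i\le M}w_iQ_i$ we have

$$\sum_iw_iD(Q_i\|\nu)\le D(\bar Q\|\nu)+\log M, \tag{11}$$

because the left side minus $D(\bar Q\|\nu)$ is the mutual information between the index and the spins.

For upper bounds, let $Q_W$ be a random tree measure with mean $\bar Q$. Given $W$, draw $\sigma$ from $Q_W$. Then

$$D_M\le\mathbb E\log\Big(\frac{\bar Q(\sigma)}{P(\sigma)}+\frac{Q_W(\sigma)}{MP(\sigma)}\Big). \tag{12}$$

Indeed, mix $M$ independent copies with equal weights. By symmetry the mean error is $\mathbb E\,Q_{W_1}\big(\log(\sum_iQ_{W_i}/MP)\big)$, and Jensen's inequality in $W_2,\dots,W_M$ gives (12).

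**Lemma 1.** If the edge functions $g_e$ are centered and $|g_e|\le\eta$, then

$$\Big|\log\mu\big(e^{\sum_eg_e}\big)-\tfrac12\sum_e\mu(g_e^2)\Big|\le C\eta^3N.$$

*Proof.* The Mayer expansion of $\mu(e^{z\sum g_e/\eta})$ is a gas of vertex-disjoint connected edge sets $S$, with activities $|w(S)|\le(e^{|z|}-1)^{|S|}$. At most $\Delta^{2k}$ such sets of size $k$ contain a given vertex. Hence $\sum_{S\ni v}|w(S)|e^{|V(S)|}\le1$ for all $v$ when $|z|\le z_0(\Delta)$. By the Kotecký–Preiss theorem [17], the logarithm is analytic and bounded by $N$ on that disk. The $g_e$ have mean zero and are orthogonal under $\mu$. Cauchy's estimate for the Taylor remainder at $z=\eta$ gives the claim. $\square$

In particular, $\log\mathcal Z=\sum_es_e+O(\beta^3N)$.

### B. The energy of a single tree

The next lemma makes no smallness assumption on the couplings or fields of $Q$.

**Lemma 2.** Let $Q$ be Markov on $T$, and let the $g_e$ be centered with $|g_e|\le\eta$. Then

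$$\sum_{e\notin T}|Q(g_e)|\le2\Delta\eta\,D(Q\|\mu), \tag{13}$$

$$\sum_{e\in E}Q(g_e)\le D(Q\|\mu)+\tfrac12\sum_{e\in T}\mu(g_e^2)+C\eta^3N. \tag{14}$$

*Proof.* Put $d_v=D(Q_v\|\mu_v)$, and let $I_e$ be the mutual information of the two spins of $e$ under $Q$. The Markov property gives $D(Q\|\mu)=\sum_vd_v+\sum_{e\in T}I_e$. For $e=uv$ and probability vectors $\nu,\nu'$, centering and Pinsker's inequality give

$$|(\nu\otimes\nu')(g_e)|\le\eta\|\nu-\mu_u\|\,\|\nu'-\mu_v\|\le\eta\big[D(\nu\|\mu_u)+D(\nu'\|\mu_v)\big]. \tag{15}$$

Suppose $e=uv\notin T$, and let $u,u',\dots,v',v$ be its path in $T$, where $u'=v'$ is allowed. Given $\sigma_{u'}$ and $\sigma_{v'}$, the spins at $u$ and $v$ are independent, and the law of each depends only on its neighbor. Averaging (15) gives

$$|Q(g_e)|\le\eta(d_u+I_{uu'}+d_v+I_{vv'}).$$

On summing over $e\notin T$, each term occurs at most $2\Delta$ times. This proves (13).

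For $e=uv\in T$, apply (10) with $\nu=Q_u\otimes Q_v$:

$$Q(g_e)\le I_e+\nu(g_e)+\tfrac12\nu(g_e^2)+\eta^3.$$

Here $\nu(g_e)\le\eta(d_u+d_v)$ by (15), and

$$\nu(g_e^2)-\mu(g_e^2)\le\eta^2\big(\sqrt{2d_u}+\sqrt{2d_v}\big)\le\eta(d_u+d_v)+\eta^3.$$

Summing and adding (13), we obtain

$$\sum_eQ(g_e)\le(1+4\Delta\eta)D(Q\|\mu)+\tfrac12\sum_{e\in T}\mu(g_e^2)+2\eta^3N.$$

Apply this to $\alpha g_e$ with $\alpha=(1-4\Delta\eta)^{-1}$. The coefficient of $D(Q\|\mu)$ becomes $\alpha$, and division by $\alpha$ gives (14). $\square$

### C. Lower bounds

*Proof of the lower bound in Theorem 1.* Let $\pi^0\in\Pi$ be the vector of edge probabilities of the uniform spanning tree. These are effective resistances, so $\pi^0_e\ge1/\Delta$. For $\lambda\le\beta^{1/4}$, the choice $\pi=\pi^0$ shows that the braces in (3) are at most $\lambda\Delta\sum s_e\le C\beta^{9/4}N$. Since $D_M\ge0$, we need only treat $\lambda\ge\beta^{1/4}$.

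Let $\bar Q=\sum w_iQ_i$ use the trees $T_i$, and set

$$\pi=\sum_iw_i\mathbf 1_{T_i},\qquad b_e=\frac1{\lambda+(1-\lambda)\pi_e},\qquad a_e=\pi_eb_e\le1.$$

Eqn. (10) and Lemma 1 give

$$D(\bar Q\|\mu)\ge\beta\sum_ea_e\bar Q(H_e)-\sum_ea_e^2s_e-C\beta^3N.$$

Next apply (14) to each $Q_i$, with $g_e=\beta b_eH_e$ and $\eta=\beta^{3/4}$. By (11),

$$D(\bar Q\|\mu)+\log M\ge\beta\sum_eb_e\bar Q(H_e)-\sum_e\pi_eb_e^2s_e-C\beta^{9/4}N.$$

Add these inequalities with weights $1-\lambda$ and $\lambda$. Our choices ensure that

$$(1-\lambda)a_e+\lambda b_e=1,\qquad(1-\lambda)a_e^2+\lambda\pi_eb_e^2=a_e.$$

Therefore

$$D(\bar Q\|P)=D(\bar Q\|\mu)-\beta\sum_e\bar Q(H_e)+\log\mathcal Z\ge\sum_e(1-a_e)s_e-\lambda\log M-C\beta^{9/4}N.$$

Finally, $1-a_e$ is the fraction appearing in (3). $\square$

*Proof of Theorem 2(a).* If all components use $T$, then (13) and (11) give

$$\beta\sum_{e\notin T}\bar Q(H_e)\le2\Delta\beta\big(D(\bar Q\|\mu)+\log M\big).$$

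With $\alpha=1-2\Delta\beta$, it follows that

$$D(\bar Q\|P)\ge\Big[\alpha D(\bar Q\|\mu)-\beta\sum_{e\in T}\bar Q(H_e)\Big]+\log\mathcal Z-2\Delta\beta\log M.$$

Use (10) with $F=\alpha^{-1}\beta\sum_{e\in T}H_e$. By Lemma 1 the bracket is at least $-\sum_{e\in T}s_e-C\beta^3N$, which gives (6). $\square$

### D. Optimal random reference trees

We now prove the upper bound in Theorem 1. For $a\in[0,1]^E$ and positive $\pi\in\Pi$, define

$$A=\sum_es_e(1-a_e)^2,\qquad J=\sum_es_ea_e^2\Big(\frac1{\pi_e}-1\Big).$$

Then

$$\mathcal E(R)=\inf_{a,\pi}\max\{A,\ A+J-R\}. \tag{16}$$

To see this, note that both $A$ and $A+J=\sum s_e(1-2a_e+a_e^2/\pi_e)$ are jointly convex in $(a,\pi)$. Write the maximum as $\max_{0\le\lambda\le1}(A+\lambda J-\lambda R)$ and apply the minimax theorem. Minimizing in $a_e$ gives $a_e=\pi_e/(\lambda+(1-\lambda)\pi_e)$, and hence (3). Eqn. (5) follows from (16), since $A\to0$ forces $a_e\to1$ whenever $s_e>0$.

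*The construction.* Fix $(a,\pi)$ and replace it by $(1-\beta^{1/4})(a,\pi)+\beta^{1/4}(0,\pi^0)$. By convexity, the objective in (16) grows by at most $C\beta^{9/4}N$. Now $\pi$ lies in the relative interior of $\Pi$, and $\pi_e\ge\beta^{1/4}/\Delta$.

We use two facts about random spanning trees whose probability is proportional to a product of positive edge conductances.

- Every point of the relative interior of $\Pi$ is the vector of edge probabilities of such a tree [18].
- For such a tree there is an orthogonal projection $Y$ on $\mathbb R^E$ with $\mathbb P(S\subseteq T)=\det Y_S$ for all $S\subseteq E$ [19].

Take such a tree $T$ with edge probabilities $\pi$. Then $Y_{ee}=\sum_fY_{ef}^2=\pi_e$. The covariance matrix of $\mathbf 1_T$ is $\operatorname{diag}(\pi)-(Y_{ef}^2)$, and the subtracted matrix is positive semidefinite. Thus, for real numbers $t_e$,

$$\operatorname{Var}\sum_{e\in T}t_e\le\sum_et_e^2. \tag{17}$$

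Put $y_e=\beta a_eH_e/\pi_e$, so that $|y_e|\le\eta:=\Delta\beta^{3/4}$, and define

$$Q_T=\mu\prod_{e\in T}(1+y_e).$$

By centering, this is a tree measure with one-site marginals $\mu_v$. With $y=\operatorname{diag}(y_e)$, its mean is $\bar Q=\mu\det(1+YyY)$. The symmetric matrix $YyY$ has norm at most $\eta$ and rank less than $N$. The inequality $\log(1+t)\le t-t^2/2+t^3/3$ therefore gives

$$\begin{aligned}\log\frac{\bar Q}\mu&\le\sum_e\pi_ey_e-\tfrac12\sum_{e,f}Y_{ef}^2y_ey_f+\eta^3N,\\ \log\frac{Q_T}\mu&\le\sum_{e\in T}y_e-\tfrac12\sum_{e\in T}y_e^2+\eta^3N.\end{aligned} \tag{18}$$

*Concentration.* Suppose that $F$ changes by at most $\ell$ when one spin changes. We claim that

$$|Q_T(F)-\mu(F)|\le\ell\eta N,\qquad\operatorname{Var}_{Q_T}F\le C\ell^2N. \tag{19}$$

Root $T$ and generate the spins downwards, using independent randomness at each vertex. First draw $\tau_v$ from $\mu_v$. Each non-root vertex is declared active with probability $\eta$. An inactive vertex takes $\sigma_v=\tau_v$. An active vertex draws $\sigma_v$ from $(1+y_e/\eta)\mu_v$, where $e$ joins it to its parent.

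The result has law $Q_T$, and it differs from $\tau\sim\mu$ at no more than $\eta N$ sites on average. This proves the first bound. Resampling the randomness at $v$ affects only $v$ and the descendants reached from it through active vertices. For $\Delta\eta\le1/2$, the size of this branching cluster has bounded second moment. The Efron–Stein inequality gives the second bound.

Under the joint law of $(T,\sigma)$, write $X\simeq x$ when $\mathbb E|X-x|\le C(\eta^3N+\sqrt N)$. The quadratic sums in (18) have $\ell\le C\eta^2$. Hence (19), (17) and orthogonality under $\mu$ give

$$\sum_{e,f}Y_{ef}^2y_ey_f\simeq2\sum_es_ea_e^2,\qquad\sum_{e\in T}y_e^2\simeq2\sum_e\frac{s_ea_e^2}{\pi_e}.$$

For the linear sums, let the $g_e$ be centered with $|g_e|\le\eta$. If $e\in T$, then $Q_T(g_e)=\mu(g_ey_e)$. If $e\notin T$, condition as in Lemma 2. Both conditional laws are within $\eta$ of their reference measures, so the first inequality in (15) gives $|Q_T(g_e)|\le\eta^3$. By the variance bounds in (19) and (17), both $\sum_{e\in E}g_e$ and $\sum_{e\in T}g_e$ are $\simeq\sum_e\pi_e\mu(g_ey_e)$. In particular,

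$$\beta\sum_eH_e\simeq2\sum_es_ea_e,\qquad\sum_e\pi_ey_e\simeq2\sum_es_ea_e^2,\qquad\sum_{e\in T}y_e\simeq2\sum_e\frac{s_ea_e^2}{\pi_e}.$$

Subtract $\log(P/\mu)=\beta\sum H_e-\log\mathcal Z$ from (18). We obtain

$$\log(\bar Q/P)\le X_1\simeq A,\qquad\log(Q_T/P)\le X_2\simeq A+J.$$

By (12),

$$D_M\le\log2+\mathbb E\max\{X_1,X_2-\log M\}\le\max\{A,A+J-\log M\}+C\big(\beta^{9/4}N+\sqrt N\big).$$

Together with (16), this completes the proof of Theorem 1. $\square$

### E. Vanishing error

The mean $\bar Q$ above agrees with $P$ at best to leading order. For Theorem 2(b) we construct a random forest weight whose mean is exactly

$$f=\prod_e(1+x_e),\qquad x_e=e^{\beta H_e}-1.$$

Constants may now also depend on $q$.

Keep each edge independently with a probability $p$ to be chosen, and call the resulting set $\omega$. Put $y_e=x_e/p$ and $\eta=2\beta/p$. We take $\beta\le p/4$, so that $|y_e|\le\eta\le1/2$. The weight $f_\omega=\prod_{e\in\omega}(1+y_e)$ has mean $f$. It remains to remove the cycles inside the clusters of $\omega$.

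*One cluster.* Let $S$ be a cluster with $k\ge1$ edges, and let $f_S=\prod_{e\in S}(1+y_e)\ge2^{-k}$. We construct a random nonnegative function $\phi_S$ of its spins such that, pointwise,

$$\mathbb E\phi_S=f_S,\qquad\mathbb E\phi_S^2\le(1+\eta^2B^k)f_S^2, \tag{20}$$

where $B\ge1$ depends only on $q$. Each value of $\phi_S$ will be a function of one edge or a multiple of the indicator of one configuration.

Any function $r\ge0$ on the cluster is the mean of its *point estimator* $q^{|V(S)|}r(\tau)\mathbf 1_{\sigma=\tau}$, where $\tau$ is uniform. The second moment of this estimator is at most $q^{k+1}r^2$. Put $t=4^k\eta^2$. If $t>1/4$, use the point estimator of $f_S$. Then (20) holds because $q^{k+1}\le4tq^{k+1}$.

If $t\le1/4$, then $k\eta\le1/4$. Put $L=1+\sum_{e\in S}y_e$. Since $|f_S-L|\le2^k\eta^2$, the function $r=L+(f_S-L)/t$ takes values in $[0,2]$, and $f_S=(1-t)L+tr$. With probability $1-t$, take $\phi_S=1+ky_e$ for a uniform edge $e\in S$. With probability $t$, take the point estimator of $r$. The mean is $f_S$, and

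$$\operatorname{Var}\phi_S\le\mathbb E(\phi_S-1)^2\le k^2\eta^2+t(1+4q^{k+1}).$$

This proves (20).

*All clusters.* Make these choices independently and set $\Phi=\prod_S\phi_S$. Then $\Phi\mu$ is a nonnegative multiple of a tree measure, and $\mathbb E\Phi=f$. Fix the spins. We have

$$\mathbb Ef_\omega^2=\prod_e(1+2x_e+x_e^2/p)\le f^2e^{C\beta^2N/p}.$$

After tilting the law of $\omega$ by $f_\omega^2$, the edges are still independent, and each is present with probability at most $9p$. Expand $\prod_S(1+\eta^2B^{|S|})$ over families of clusters, which are edge-disjoint. Its tilted mean is at most

$$\prod_{S\text{ connected}}\big(1+\eta^2(9pB)^{|S|}\big)\le\exp\Big(\eta^2N\sum_{k\ge1}(9pB\Delta^2)^k\Big).$$

Choosing $p=1/(18B\Delta^2)$ gives $\mathbb E\Phi^2\le e^{C'\beta^2N}f^2$ for every spin configuration.

Take $M$ independent copies and put $F=\sum_i\Phi_i/(Mf)$. Some realization satisfies $P((F-1)^2)\le e^{C'\beta^2N}/M\le1/4$, and hence $P(F)\ge1/2$. The measure $FP/P(F)$ is a mixture of at most $M$ tree measures. Its relative entropy with respect to $P$ is at most its $\chi^2$ divergence, which is $\operatorname{Var}_PF/P(F)^2$. This proves (7). $\square$

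## IV. Sparse graphs at fixed temperature

In this section the hypotheses of Theorem 3 hold, and constants depend only on $\Delta$ and $q$. Put

$$K_e=e^{\beta H_e-\kappa},\qquad f=\prod_eK_e,\qquad\text{so that}\quad P=f\mu/\mu(f).$$

Call a matrix *normalized* if each row and column has mean one. By symmetry, every $K_e$ is normalized.

### A. Removing long paths

**Lemma 3.** For small $\varepsilon$, any normalized edge matrices $L_e$ with entries in $[1/20,20]$ satisfy $|\log\mu(\prod_eL_e)|\le\varepsilon c$.

*Proof.* Deleting a leaf does not change the mean of the product. We may thus pass to the subgraph $A$ of minimum degree at least two that remains after repeated leaf deletion.

Its edges split into *threads*, namely maximal paths, possibly closed, whose interior vertices have degree two. A component that is a cycle has one thread. In any other component, suppressing the vertices of degree two leaves minimum degree three. Hence there are at most $3c(A)$ threads, and if $A$ is nonempty one of them has length $\ell\ge1/(3\varepsilon)$.

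Each $L_e$ defines a Markov kernel that preserves the uniform law and contracts total variation by at least the factor $19/20$. Averaging the interior spins of the thread therefore gives a factor within $20(19/20)^{\ell-1}$ of one. For small $\varepsilon$, deleting the thread changes the logarithm by at most $\varepsilon/3$.

Repeat both operations until no edge remains. Each round deletes at least one whole thread of the first subgraph $A$, so there are at most $3c$ rounds. $\square$

### B. The cost of a single tree

Let $Q$ be Markov on $T$. Put $P_T=\mu\prod_{e\in T}K_e$ and $d=D(Q\|P_T)$. Then

$$D(Q\|P)=d+\kappa c-\beta\sum_{e\notin T}Q(H_e)+\log\mu(f).$$

By Lemma 3 and (11), the lower bound in (8) follows once we prove

$$\beta\sum_{e\notin T}Q(H_e)\le d+C\varepsilon^{1/3}c. \tag{21}$$

Set $m_v=\|Q_v-\mu_v\|$ and $\Gamma(u,v)=\|Q_{uv}-Q_u\otimes Q_v\|$. Centering gives $Q(H_{uv})\le m_um_v+\Gamma(u,v)$, and we bound the two terms separately.

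Root $T$ and write $v'$ for the parent of $v$. Let $r_v$ be the $Q$-average of the $\ell^1$ distance between the laws of $\sigma_v$ given $\sigma_{v'}$ under $Q$ and under $P_T$. At the root put $r_v=m_v$. The chain rule and Pinsker's inequality give $\sum_vr_v^2\le2d$. Also, two rows of $K_e$ have entrywise ratio in $[e^{-2\beta},e^{2\beta}]$, so its kernel contracts vectors of sum zero by the factor $\tanh\beta\le\beta$.

*The marginals.* We have $m_v\le\beta m_{v'}+r_v$. Each vertex has at most $\Delta$ children, so $\|m\|_2\le\beta\sqrt\Delta\|m\|_2+\|r\|_2$. Therefore $\|m\|_2^2\le32d/9$.

On any forest, the Cauchy–Schwarz inequality gives $\sum_{uv}m_um_v\le\sqrt\Delta\|m\|_2^2$. Edmonds' theorem [20] states that a nonnegative edge vector is a convex combination of forests if its sum over each $A$ is at most $|A|-c(A)$. By sparsity this applies to the constant vector $1-\varepsilon$. Hence

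$$\beta\sum_{uv\in E}m_um_v\le\frac{8d}{9(1-\varepsilon)}. \tag{22}$$

*The correlations.* If $z$ is outside the subtree rooted at $v$, then

$$\Gamma(z,v)\le\min\{\Gamma(z,v'),\ \beta\Gamma(z,v')+2r_v\}. \tag{23}$$

The first bound is the Markov property. For the second, apply the transition kernel from $v'$ to $v$ to $Q_{zv'}-Q_z\otimes Q_{v'}$. Replacing the kernel of $Q$ by that of $P_T$ costs at most $2r_v$, and the latter kernel contracts by $\beta$.

Call the edge $vv'$ *good* if $r_v\le\varepsilon^{1/3}$. At most $2d\varepsilon^{-2/3}$ tree edges are not good. For $uv\notin T$, start at the highest vertex $o$ of its tree path, where $\Gamma(o,o)\le2$. Apply (23) down to $u$, and then down to $v$. If the path has $j$ good edges, we obtain

$$\Gamma(u,v)\le2\beta^j+3\varepsilon^{1/3}.$$

This is $O(\varepsilon^{1/3})$ unless $j+1\le1/(2\varepsilon)$.

Suppose that $n$ co-tree edges satisfy this last inequality. The union of their fundamental cycles has $n$ independent cycles and at most $n/(2\varepsilon)+2d\varepsilon^{-2/3}$ edges. Sparsity gives $n\le4\varepsilon^{1/3}d$. Since $\Gamma\le2$ always,

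$$\sum_{uv\notin T}\Gamma(u,v)\le C\varepsilon^{1/3}(c+d).$$

For small $\varepsilon$, this bound and (22) prove (21). $\square$

### C. Cutting the cycles at random

For the upper bound, put $x_e=K_e-1$ and $\theta=\sqrt\varepsilon$. The bound on $\beta$ gives $|x_e|\le1/3$, and we may assume $e^\theta\le3/2$.

Start with all edges present and with multipliers $\xi_e=1$. While an edge lies on a cycle of the current graph, its multiplier grows according to $\dot\xi_e=\xi_e$, and it is deleted at rate one. Deletion sets $\xi_e=0$. All other multipliers stay constant.

Let $n_t$ be the number of edges on cycles at time $t$, and $c_t$ the number of independent cycles. These $n_t$ edges all have $\xi_e=e^t$. Sparsity gives $c_t\le\varepsilon n_t$, and each deletion lowers $c_t$ by one.

For fixed spins, $f_t=\prod_e(1+\xi_e(t)x_e)$ is a martingale. Indeed it is affine in each $\xi_e$, so growth and deletion cancel in its drift. Hence $\mathbb Ef_\theta=f$. Up to time $\theta$, every factor lies in $[1/2,3/2]$.

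At time $\theta$, choose a spanning tree of the remaining graph. Let $U$ contain one endpoint of each of the $c_\theta$ other remaining edges. Conditioning $f_\theta\mu/\mu(f_\theta)$ on the spins in $U$ gives a tree measure $Q_W$, indexed by $W=(\xi,\sigma_U)$. Give $(\xi,\sigma)$ the joint law $\mathbb P(d\xi)f_\theta(\sigma)\mu(\sigma)/\mu(f)$, and denote its expectation by $\mathbb E'$. Under this law the mean of $Q_W$ is exactly $P$.

Every conditional spin probability under $f_\theta\mu/\mu(f_\theta)$ is at least $e^{-b}$, where $b=\log q+\Delta\log3$. Thus

$$\frac{Q_W}P\le e^{bc_\theta}\,\frac{f_\theta}f\,\frac{\mu(f)}{\mu(f_\theta)}.$$

Define

$$g(\xi)=\mu\big((1+\xi x_e)^{1+\theta}(1+x_e)^{-\theta}\big).$$

By symmetry, $g$ does not depend on $e$, and the integrand divided by $g(\xi)$ is normalized. Its entries lie in $[1/20,20]$. Applying Lemma 3 to these matrices, and to the factors of $f$ and $f_\theta$, gives

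$$\mathbb E'(Q_W/P)^\theta\le e^{2\varepsilon c}\,\mathbb E\Big[e^{\theta bc_\theta}\prod_eg(\xi_e(\theta))\Big]. \tag{24}$$

Direct differentiation gives $g(1)=1$, $g'(1)=0$ and $0\le g''\le\theta$ on $[0,3/2]$. Consequently $g\ge1$ on this interval, and $\xi g'(\xi)\le3\varepsilon$ for $1\le\xi\le e^\theta$. Moreover, since $H_e$ has mean zero,

$$g(0)=e^{\theta\kappa}\mu(e^{-\theta\beta H_e})\le e^{\theta\kappa+\varepsilon}.$$

Put $\psi=2(3+b)\varepsilon$, which we may assume is at most one, and define

$$\Lambda_t=g(0)e^{\psi+bt},\qquad X_t=\Lambda_t^{c_t}\prod_eg(\xi_e(t)).$$

With $\xi=e^t$, the drift of $X_t$ divided by $X_t$ equals

$$n_t\Big[\frac{\xi g'(\xi)}{g(\xi)}+\frac{g(0)}{g(\xi)\Lambda_t}-1\Big]+bc_t\ \le\ n_t\big[(3+b)\varepsilon+e^{-\psi}-1\big]\ \le\ 0.$$

So $X_t$ is a bounded supermartingale on $[0,\theta]$. Since $\Lambda_\theta\ge e^{\theta b}$, the expectation on the right of (24) is at most $X_0=\Lambda_0^c$. We conclude that

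$$\mathbb E'(Q_W/P)^\theta\le e^{\theta(\kappa+C\sqrt\varepsilon)c}.$$

Finally, apply (12) with $\bar Q=P$. The inequality $(1+z)^\theta\le1+z^\theta$ and Jensen's inequality give

$$D_M\le\theta^{-1}\log\big[1+M^{-\theta}\,\mathbb E'(Q_W/P)^\theta\big].$$

This is the upper bound in (8), and Theorem 3 is proved. $\square$

## V. Application

### A. Homogeneous lattices

Suppose that $\mathcal G$ is edge-transitive and not a tree, and that all $s_e$ are equal. Put $\rho=|E|/(N-1)$ and $\mathcal E_0=\mathcal E(0)$. By convexity and symmetry, the optimum in (16) has $\pi_e=1/\rho$ and constant $a_e$. Minimizing over this one variable gives

$$\mathcal E(R)=\begin{cases}\mathcal E_0-R,&0\le R\le\mathcal E_0/\rho,\\[2pt] \big(\sqrt{\rho\mathcal E_0}-\sqrt R\big)^2/(\rho-1),&\mathcal E_0/\rho\le R\le\rho\mathcal E_0,\\[2pt] 0,&R\ge\rho\mathcal E_0.\end{cases}$$

The maximal gain $\log M$ allowed by [4] is thus attained, to leading order, only on the first interval. Removing the whole leading-order error takes an exponent $\rho$ times larger than that bound suggests.

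For the Ising model on a large $d$-dimensional torus, $d\ge2$, the threshold is $R^*\sim\frac12d(d-1)\beta^2N$. On any one reference tree, (6) shows that even halving the error requires $\log M$ of order at least $\beta N$.

### B. Long cycles

Consider the Ising model at $\beta=0.1$ on a large cubic graph whose edges have been replaced by long paths. Removing a vertex destroys at most two independent cycles, so exact cutset conditioning has at least $2^{c/2}\approx e^{0.347c}$ terms. By Theorem 3, the threshold for vanishing error is $(\cosh0.1)^{c+o(c)}\approx e^{0.005c}$ trees.

The order $\Delta^{-1/2}$ of the temperature condition in Theorem 3 cannot be improved. For $\Delta\ge3$, form a block by joining two vertices with $\Delta-1$ long paths, and link many blocks in a chain by bridges. Conditioning on one spin per block gives an exact mixture of $2^{c/(\Delta-2)}$ Ising tree measures. Hence (9) fails when $\log\cosh\beta>(\log2)/(\Delta-2)$.

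## VI. Conclusions

We have determined how the error of a positive mixture of tree models depends on the number of trees in two regimes. At weak coupling on bounded-degree graphs, the leading-order answer is the program (3). It is attained by weighted random spanning trees with strengthened couplings. For symmetric interactions on sparse graphs with $\beta\le1/(4\sqrt\Delta)$, each independent cycle multiplies the required number of trees by $e^{\kappa+o(1)}$.

We have not found the best constant $C'$ in (7). It may exceed the value suggested by (5), because vanishing error also constrains the correlations between the edges of the random tree. Our lower bounds concern positive mixtures. They do not apply to signed expansions such as the cycle corrections of [3], nor to other methods of computing $\mathcal Z$.

## References

1. H. A. Bethe, *Statistical theory of superlattices*, Proc. R. Soc. A **150**, 552 (1935).
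2. J. Pearl, *Probabilistic Reasoning in Intelligent Systems* (Morgan Kaufmann, 1988).
3. F. Caravelli, *Forest expansion of two-body partition functions for sparse interaction graphs*, arXiv:2009.00113.
4. T. S. Jaakkola and M. I. Jordan, *Improving the mean field approximation via the use of mixture distributions*, in *Learning in Graphical Models* (1998).
5. R. Eldan, *Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation*, arXiv:1811.11530.
6. T. Austin, *The structure of low-complexity Gibbs measures on product spaces*, Ann. Probab. **47** (2019).
7. C. K. Chow and C. N. Liu, *Approximating discrete probability distributions with dependence trees*, IEEE Trans. Inf. Theory **14**, 462 (1968).
8. M. Meilă and M. I. Jordan, *Learning with mixtures of trees*, J. Mach. Learn. Res. **1**, 1 (2000).
9. A. Anandkumar, D. Hsu, F. Huang and S. M. Kakade, *Learning high-dimensional mixtures of graphical models*, arXiv:1203.0697.
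10. M. J. Wainwright, T. S. Jaakkola and A. S. Willsky, *A new class of upper bounds on the log partition function*, IEEE Trans. Inf. Theory **51**, 2313 (2005).
11. R. Cosson and D. Shah, *Quantifying variational approximation for the log-partition function*, arXiv:2102.10196.
12. A. D. Wyner, *The common information of two dependent random variables*, IEEE Trans. Inf. Theory **21**, 163 (1975).
13. M. Hayashi, *Exponential decreasing rate of leaked information in universal random privacy amplification*, IEEE Trans. Inf. Theory **57**, 3989 (2011).
14. M. Meilă and T. Jaakkola, *Tractable Bayesian learning of tree belief networks*, Stat. Comput. **16**, 77 (2006).
15. N. R. Selvam, H. Zhang and G. Van den Broeck, *Mixtures of all trees*, arXiv:2302.14202.
16. N. Duffield, C. Lund and M. Thorup, *Priority sampling for estimation of arbitrary subset sums*, J. ACM **54** (2007).
17. R. Kotecký and D. Preiss, *Cluster expansion for abstract polymer models*, Commun. Math. Phys. **103**, 491 (1986).
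18. A. Asadpour, M. X. Goemans, A. Mądry, S. Oveis Gharan and A. Saberi, *An O(log n/log log n)-approximation algorithm for the asymmetric traveling salesman problem*, Oper. Res. **65**, 1043 (2017).
19. R. Burton and R. Pemantle, Ann. Probab. **21**, 1329 (1993); R. Lyons and Y. Peres, *Probability on Trees and Networks* (Cambridge, 2016), Ch. 4.
20. J. Edmonds, *Matroids and the greedy algorithm*, Math. Program. **1**, 127 (1971).
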